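# GREEDY OPTIMALITY AND THE PRICE OF COMMITMENT IN STOCHASTIC MATCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the probe-and-commit model of stochastic matching, the edges of a known weighted graph are present independently with known probabilities. An algorithm probes edges one at a time and must keep every edge that it finds. We prove that, when patience is unlimited and all probabilities are equal, a vertex-wise greedy algorithm is *exactly optimal* on every graph whose vertices are given in a Monge order: the weight it obtains stochastically dominates that of every adaptive algorithm. This covers the Erdős–Rényi models $G(n,p)$ and $G(m,n,p)$ for all sizes and all $p$, all unweighted strongly chordal and chordal bipartite graphs, and complete graphs with additive or multiplicative weights. The theorem extends to probabilities that are determined by the later endpoint of an edge and are nondecreasing along the order. Conversely, the Monge orders are the only orders for which this algorithm is optimal on all induced subgraphs for all $p$.

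As a consequence, we determine the best asymptotic ratio to the maximum matching that any probe-and-commit algorithm can attain on $G(n,c/n)$. It follows that no algorithm can guarantee a $0.8372$ fraction of the expected maximum matching, even on unweighted bipartite graphs. The best previous bound that we know for independent edges is $0.898$. The optimality proof attaches polynomials to the leaves of decision trees and compares two algorithms by counting dimensions.

*Key words and phrases.* analysis of algorithms, greedy algorithms, stochastic matching, random graphs, polynomial method.

## 1. Introduction

Greedy heuristics for stochastic matching are usually judged by their worst-case approximation ratios. Mukherjee and Subramanian [20] carried out such a study for edge-wise and vertex-wise greedy rules, with the aim of understanding their power and their limits. They also pointed to the average-case literature on greedy matching in random graphs, which computes what particular heuristics achieve. That literature leaves a basic question unanswered. If edges must be probed and committed to, can *any* algorithm do better than greedy on a random graph? We show that the answer is no, and that the same holds on a large class of weighted graphs.

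An instance consists of a graph $G=(V,E)$, weights $w_e>0$, probabilities $p_e\in(0,1)$ and patience values $t_u$. A hidden subgraph $H$ contains each edge $e$ independently with probability $p_e$. An algorithm may probe any unprobed edge whose endpoints are both unmatched, provided that no vertex $u$ takes part in more than $t_u$ probes. If the edge lies in $H$, it joins the matching permanently. Algorithms may be adaptive and randomized, and their running time is unrestricted. Patience is *unlimited* if each $t_u$ is at least the degree of $u$. For $G=K_n$ and $p_e=p$, the hidden graph is $G(n,p)$.

Let $V=\{1,\dots,n\}$. We write $Gr$ for the vertex-wise greedy algorithm that follows this order. It takes the smallest vertex that still has an available edge, and probes that vertex's available edges in increasing order of their other endpoints until one is found. We use the name of an algorithm also for the random weight of its output, and we put $w_{uv}=0$ when $uv\notin E$.

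The order of $V$ is a **Monge order** if the following two conditions hold.

- **(M1)** If $ab,ab'\in E$ and $b<b'$, then $w_{ab}\ge w_{ab'}$.
- **(M2)** If $a,a',b,b'$ are distinct, $ab,\,ab',\,a'b\in E$, $a<a'$ and $b<b'$, then $w_{ab}+w_{a'b'}\ge w_{ab'}+w_{a'b}$.

The probabilities are **ranked** if there are numbers $0<\pi_1\le\dots\le\pi_n<1$ with $p_{uv}=\pi_{\max(u,v)}$ for every edge $uv$. Equal probabilities are ranked for every order. Our main result is proved in Section 3.

**Theorem 1.** *Suppose that the vertices are in a Monge order, the probabilities are ranked and patience is unlimited. Then for every algorithm $ALG$ and every real $\theta$,*
$$\Pr[ALG\ge\theta]\ \le\ \Pr[Gr\ge\theta].$$
*In particular, $Gr$ maximizes the expected weight.*

The theorem applies to the following instances, among others.

1. *Unweighted strongly orderable graphs with equal probabilities.* For unit weights, a Monge order is precisely a strong ordering in the sense of Dragan [10], and one can be found in polynomial time when it exists. The class contains all complete, complete bipartite, interval, strongly chordal and chordal bipartite graphs.
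2. *Complete and complete bipartite graphs with equal probabilities and weights $s_u+s_v$, $s_us_v$ or $\min(s_u,s_v)$.* Here the $s_v$ are positive scores, and the vertices are sorted by nonincreasing score.
3. *Unweighted complete bipartite graphs in which the probability of an edge depends only on its right endpoint.* Here the left side comes first, followed by the right side in nondecreasing order of probability.

For equal probabilities and a Monge order, $Gr$ returns the same matching as the edge-wise heuristic **GRD-EW** of [20] with lexicographic tie-breaking (see Section 2.1). So that heuristic is optimal on these instances too.

The obstacle in proving Theorem 1 is that a competing algorithm does not stay within the class. Starting from $K_n$, failed probes can leave an arbitrary graph, so an induction over the optimal values of residual instances would have to handle all graphs. We avoid these values altogether. We attach a polynomial to each outcome in which the competitor reaches $\theta$, and to each outcome in which $Gr$ does not. Linear independence then shows that the probabilities of these outcomes sum to at most one.

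In Section 4 we show that the Monge conditions are the right ones.

**Theorem 2.** *For a weighted graph with ordered vertices and unlimited patience, the following are equivalent.*

*(i) The order is a Monge order.*

*(ii) On every induced subgraph and for all ranked probabilities, $Gr$ stochastically dominates every algorithm.*

*(iii) On every induced subgraph with at most four vertices and for every common probability $p\in(0,1)$, $Gr$ maximizes the expected weight.*

Exact optimality can fail when patience is limited (see Section 6). The next statement, also proved in Section 4, bounds the loss by a quantity that decays exponentially in the patience.

**Corollary 1.** *Suppose that the vertices are in a Monge order, all probabilities equal $p$, and $t_u\ge t$ for every $u$. Then a truncation of $Gr$ respects all patience values and obtains at least a $1-2(1-p)^t$ fraction of the optimal expected weight.*

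Knowing the optimal algorithm lets us measure what commitment costs. Let $\nu(H)$ be the size of a maximum matching of $H$. For $c>0$, let $\gamma_*$ be the smallest root of $x=c\exp(-ce^{-x})$, let $\gamma^*=ce^{-\gamma_*}$, and put
$$\rho(c)=\frac{c-\ln(2-e^{-c})}{2c-\gamma_*-\gamma^*-\gamma_*\gamma^*}.$$
The following is proved in Section 5.

**Theorem 3.** *Fix $c>0$. On the unweighted graphs $K_n$ and $K_{n,n}$, with $p_e=c/n$ and unlimited patience,*
$$\lim_{n\to\infty}\ \max_{ALG}\ \frac{\mathbb E[ALG]}{\mathbb E[\nu(H)]}=\rho(c).$$
*There is a $c$ with $\rho(c)<0.8372$. Hence no probe-and-commit algorithm guarantees $\mathbb E[ALG]\ge 0.8372\,\mathbb E[\nu(H)]$, even on unweighted bipartite instances with equal probabilities and unlimited patience.*

### 1.1. Motivation

The model was proposed for kidney exchange and online dating [6]. A probe is a final compatibility test, and a successful test commits both parties. A homogeneous pool, in which all pairs are equally likely to be compatible, is the simplest model of such a market. Theorem 1 says that with unlimited patience nothing is gained there by spreading tests over the pool or by reacting to earlier failures. Example 3 models patients who differ in how hard they are to match, and shows that serving the hardest patient first is optimal. Theorem 3 says that commitment alone can cost more than 16% of the possible matches.

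### 1.2. Related Work

Chen et al. [6] introduced the problem, and Adamczyk [1] proved that greedy is a 2-approximation for unweighted instances. For weighted instances, linear programming gives constant factors [4, 22, 9], while the greedy rules of [20] have unbounded ratios. These results concern arbitrary graphs, and we do not improve their ratios. The closest result on *exact* optimality that we know is due to Molinaro and Ravi [19]. For unweighted instances with unlimited patience and arbitrary probabilities, they show that a pendant edge may always be probed first. From this they obtain optimal polynomial-time strategies for connected graphs with $|V|+O(1)$ edges.

Costello, Tetali and Tripathi [7] compared algorithms with the maximum matching of $H$ and proved that no ratio above $0.898$ is possible. On bipartite graphs, ratios of $0.698$ (weighted) and $0.705$ (unweighted) are attainable; see [21] and its references. Smaller upper bounds are known when $H$ is chosen by an adversary [12], but they do not apply to independent edges with known probabilities.

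Dyer, Frieze and Pittel [11] analyzed vertex-wise greedy on $G(n,c/n)$. Mastin and Jaillet [18] analyzed it on $G(n,n,c/n)$, obtained $\rho(c)$ as a guarantee for this one algorithm, and computed $\min_c\rho(c)\approx0.83709$ numerically. The new content of Theorem 3 is that no probe-and-commit algorithm does better.

For deterministic problems, the link between Monge conditions and greedy optimality goes back to Hoffman [14]; see [8] for matchings in strongly chordal graphs. Our proof uses the triangular criterion of the linear algebra method [3], and polynomials vanishing on unions of subspaces in the spirit of Li and Li [17]. It was suggested by the resemblance between greedy probing and Gaussian elimination over a field with $1/(1-p)$ elements; compare Haglund [13]. The divided differences in Section 3.3 are modelled on those that define Schubert polynomials [16]. The proof of Theorem 1 is self-contained.

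## 2. Preliminaries

Subgraphs of $G$ inherit their vertex labels, weights and probabilities. For a matching $M$ we write $w(M)=\sum_{e\in M}w_e$.

### 2.1. Convention: the lexicographic order of edges

We write each edge with its smaller endpoint first and order the edges lexicographically. Thus $Gr$ always probes the first available edge. If $b<b'$, then $ab$ precedes $ab'$, wherever $a$ lies in the order.

When edges are probed in a fixed order, an edge is output exactly when it lies in $H$ and no earlier adjacent edge is output. So the output depends only on the relative order of adjacent edges. Under (M1), sorting by nonincreasing weight with lexicographic tie-breaking orders adjacent edges just as $Gr$ does. This justifies the remark about **GRD-EW** in Section 1.

**Observation 1.** *A Monge order remains a Monge order after deleting vertices, and after deleting the first edge.*

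Only the second claim needs an argument. Deleting an edge can violate a condition only if that edge plays the role of $a'b'$ in (M2). But then $\min(a,b)<\min(a',b')$, so the edge $ab$ precedes it.

### 2.2. Modeling algorithms by decision trees

A randomized algorithm is a mixture of deterministic ones, so it suffices to prove Theorem 1 for deterministic $ALG$. As in [6, 1, 20], we view such an algorithm as a binary tree whose internal nodes are probes. Success leads to the left child and failure to the right child.

For a leaf $z$, let $M_z$ and $F_z$ be the sets of successful and failed probes on the path to $z$. They are disjoint, and $M_z$ is the output. The leaf is reached with probability $P(M_z,F_z)$, where
$$P(M,F)=\prod_{e\in M}p_e\prod_{e\in F}(1-p_e).$$

**Observation 2.** *If a leaf $z'$ lies to the left of a leaf $z$, then $M_{z'}\cap F_z\ne\emptyset$.*

Indeed, the edge probed at their last common ancestor belongs to both sets.

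### 2.3. Modeling matchings by subspaces

Let $R=\mathbb R[x_1,\dots,x_n]$. For an edge $e=uv$ and a matching $M$, define
$$\ell_e=x_u+x_v,\qquad L_M=\{x\in\mathbb R^n:\ \ell_e(x)=0\text{ for all }e\in M\}.$$
We say that $f\in R$ *vanishes on $M$* if $f$ is identically zero on $L_M$. Since $L_M$ is a linear space, a product of polynomials vanishes on $M$ only if one of its factors does.

**Observation 3.** *For $u\ne v$, the form $x_u-x_v$ does not vanish on $M$. The form $x_u+x_v$ vanishes on $M$ only if $uv\in M$.*

To see this, evaluate at the point of $L_M$ that has $1$ at $u$, has $-1$ at the partner of $u$ (if any), and has $0$ elsewhere.

Given ranked probabilities, put $\lambda_v=-\ln(1-\pi_v)$, so that $0<\lambda_1\le\dots\le\lambda_n$. The *height* of a monomial $\prod_v x_v^{\alpha_v}$ is $\sum_v\lambda_v\alpha_v$. The height $\operatorname{ht}(f)$ of a polynomial is the largest height of its monomials, with $\operatorname{ht}(0)=-\infty$. For equal probabilities, height is a constant multiple of degree. Because the probabilities are ranked,
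$$\operatorname{ht}(\ell_e)=-\ln(1-p_e).$$
For $F\subseteq E$ we write $\lambda(F)=\sum_{e\in F}\operatorname{ht}(\ell_e)$, so that $e^{-\lambda(F)}=\prod_{e\in F}(1-p_e)$.

## 3. Optimality of the greedy algorithm

**Algorithm 1** Greedy algorithm $Gr(G)$:

```
E' ← E.  M ← ∅.
while E' ≠ ∅ do
    Let v be the smallest vertex incident to an edge of E'.
    Let u be the smallest vertex with vu ∈ E'.
    Probe vu and remove it from E'.
    If vu is present, add it to M and remove from E' all edges at v and u.
endwhile
Output M.
```

Theorem 1 follows from two lemmas whose proofs are given afterwards. The first converts linear independence into a bound on probabilities.

**Lemma 1.** *Let the probabilities be ranked. For $i=1,\dots,m$, let $M_i$ be a matching, $F_i$ a set of edges and $\varphi_i$ a polynomial such that*

*(a) $\operatorname{ht}(\varphi_i)\le\lambda(F_i)$;*

*(b) $\varphi_i$ does not vanish on $M_i$;*

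*(c) $\varphi_i$ vanishes on $M_j$ for every $j<i$.*

*Then $\sum_{i=1}^m P(M_i,F_i)\le1$.*

The leaves of any decision tree carry such polynomials, as we shall see. The second lemma says that for $Gr$ they can be chosen to vanish on all heavier matchings as well, at no cost in height.

**Lemma 2.** *Let $G$ have a Monge order and ranked probabilities. For every leaf $z$ of $Gr(G)$ there is a polynomial $\varphi_z$, in the variables of the vertices of $G$, such that*

*(a) $\operatorname{ht}(\varphi_z)\le\lambda(F_z)$;*

*(b) $\varphi_z$ does not vanish on $M_z$;*

*(c) $\varphi_z$ vanishes on $M_{z'}$ for every leaf $z'$ to the left of $z$;*

*(d) $\varphi_z$ vanishes on every matching $N$ of $G$ with $w(N)>w(M_z)$.*

**Proof of Theorem 1 :** Fix a deterministic algorithm $ALG$ and a threshold $\theta$. We build one list of triples in two parts.

First list, from left to right, the leaves $z$ of $ALG$ with $w(M_z)\ge\theta$. To each attach $M_z$, $F_z$ and the polynomial $\prod_{e\in F_z}\ell_e$. This polynomial has height $\lambda(F_z)$. It does not vanish on $M_z$, by Observation 3. It vanishes on the matchings of all earlier leaves, by Observation 2.

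Then list, from left to right, the leaves $z$ of $Gr$ with $w(M_z)<\theta$. To each attach $M_z$, $F_z$ and the polynomial $\varphi_z$ of Lemma 2. By (c), this polynomial vanishes on the earlier matchings of the second part. By (d), it vanishes on all matchings of the first part, since their weights are at least $\theta>w(M_z)$.

The whole list therefore satisfies the hypotheses of Lemma 1, and
$$\Pr[ALG\ge\theta]+\Pr[Gr<\theta]\le1.$$
This is the claimed inequality. Integrating over $\theta$ gives the statement about expectations. ■

### 3.1. Proof of Lemma 1

Let $U_i$ be obtained from $V$ by removing the larger endpoint of each edge of $M_i$. The variables $x_v$ with $v\in U_i$ are coordinates on $L_{M_i}$. Hence a nonzero polynomial in these variables does not vanish on $M_i$. Let $\mathcal B_i$ be the set of monomials in these variables.

We claim that the polynomials $\mu\varphi_i$, for $1\le i\le m$ and $\mu\in\mathcal B_i$, are linearly independent. A nontrivial dependence has the form $\sum_i h_i\varphi_i=0$, with each $h_i$ in the span of $\mathcal B_i$. Take the least $i$ with $h_i\neq0$ and restrict to $L_{M_i}$. By (c), all later terms disappear, so $h_i\varphi_i$ vanishes on $M_i$. But $h_i$ does not vanish on $M_i$, and by (b) neither does $\varphi_i$. This contradiction proves the claim.

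Let $\mathcal B$ be the set of all monomials of $R$. The polynomials of height at most $D$ form a finite-dimensional space, spanned by the monomials of height at most $D$. By (a) and the claim, for every $D\ge0$,
$$\sum_{i=1}^m\#\{\mu\in\mathcal B_i:\ \operatorname{ht}(\mu)+\lambda(F_i)\le D\}\ \le\ \#\{\mu\in\mathcal B:\ \operatorname{ht}(\mu)\le D\}.$$
Multiply by $e^{-D}$ and integrate over $D\in[0,\infty)$. Since $\int_a^\infty e^{-D}\,dD=e^{-a}$, we get
$$\sum_{i=1}^m e^{-\lambda(F_i)}\sum_{\mu\in\mathcal B_i}e^{-\operatorname{ht}(\mu)}\ \le\ \sum_{\mu\in\mathcal B}e^{-\operatorname{ht}(\mu)}.$$
As $\sum_{\alpha\ge0}e^{-\alpha\lambda_v}=1/\pi_v$, this reads
$$\sum_{i=1}^m\ \prod_{e\in F_i}(1-p_e)\prod_{v\in U_i}\frac1{\pi_v}\ \le\ \prod_{v\in V}\frac1{\pi_v}.$$
Finally, multiply by $\prod_{v\in V}\pi_v$ and use $\prod_{v\notin U_i}\pi_v=\prod_{e\in M_i}p_e$. ■

### 3.2. Proof of Lemma 2

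We need a way of extending a polynomial across a successful probe. It is supplied by the next lemma, which is proved in Section 3.3.

**Lemma 3.** *Let $G$ have a Monge order and ranked probabilities. Let $e=vu$ be its first edge, with $v<u$, let $G'=G-v-u$, and let $\theta$ be real. Suppose that $g$ is a polynomial in the variables of $G'$ which vanishes on every matching $N'$ of $G'$ with $w(N')+w_e>\theta$. Then there is a polynomial $f$ in the variables of $G$ such that*

*(i) $f-g$ is divisible by $\ell_e$;*

*(ii) $\operatorname{ht}(f)\le\operatorname{ht}(g)$;*

*(iii) $f$ vanishes on every matching $N$ of $G$ with $w(N)>\theta$.*

We prove Lemma 2 by induction on the number of edges. If there are none, the tree is a single leaf and we take $\varphi_z=1$. Otherwise the root probes the first edge $e=vu$. Its left subtree is $Gr(G-v-u)$ and its right subtree is $Gr(G-e)$. By Observation 1, the inductive hypothesis applies to both. For a leaf $z$, let $g$ be the polynomial that it provides in the subtree containing $z$.

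*Case 1: $z$ is in the right subtree.* Put $\varphi_z=\ell_e\,g$. The set $F_z$ consists of $e$ and the failures within the subtree, which gives (a). Since $e\notin M_z$, Observation 3 gives (b). A matching that contains $e$ is handled by the factor $\ell_e$, and this includes the matchings of all leaves of the left subtree. Every other matching in (c) or (d) is a matching of $G-e$ and is handled by $g$.

*Case 2: $z$ is in the left subtree.* Within this subtree, $z$ has output $M_z\setminus\{e\}$ and failure set $F_z$. So $g$ satisfies the hypothesis of Lemma 3 with $\theta=w(M_z)$. Let $\varphi_z$ be the resulting polynomial $f$. Then (a) follows from (ii), and (d) follows from (iii).

For (b) and (c), let $z'$ be $z$ itself or a leaf to its left. Then $e\in M_{z'}$, so $f=g$ on $L_{M_{z'}}$ by (i). As $g$ involves neither $x_v$ nor $x_u$, it vanishes on $M_{z'}$ exactly when it vanishes on $M_{z'}\setminus\{e\}$. Both properties now follow from the inductive hypothesis. ■

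### 3.3. Proof of Lemma 3

The vertex $v$ is the smallest non-isolated vertex of $G$. Let its neighbors be $b_0<b_1<\dots<b_k$, so that $b_0=u$. Write $y=x_v$ and $\xi_j=x_{b_j}$. For $1\le j\le k$, let $s_j$ be the automorphism that exchanges $\xi_0$ and $\xi_j$, and define
$$T_jh\;=\;h+(y+\xi_0)\,\frac{h-s_jh}{\xi_j-\xi_0}\;=\;\frac{y+\xi_j}{\xi_j-\xi_0}\,h\;-\;\frac{y+\xi_0}{\xi_j-\xi_0}\,s_jh. \tag{1}$$
If $h$ is a polynomial, then $h-s_jh$ is divisible by $\xi_j-\xi_0$, so $T_jh$ is a polynomial. We take
$$f=T_1T_2\cdots T_k\,g,$$
with $f=g$ when $k=0$.

*Proof of (i).* We have $\ell_e=y+\xi_0$. By the first expression in (1), each $T_j$ changes its argument by a multiple of $\ell_e$.

*Proof of (ii).* Let $\operatorname{ht}_j$ be the height computed with the variable $\xi_0$ given weight $\lambda_{b_j}$ in place of $\lambda_{b_0}$. Then $\operatorname{ht}=\operatorname{ht}_0\le\operatorname{ht}_1\le\dots\le\operatorname{ht}_k$.

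Under $\operatorname{ht}_j$, the variables $\xi_0$ and $\xi_j$ both have weight $\lambda_{b_j}$. The map $h\mapsto(h-s_jh)/(\xi_j-\xi_0)$ sends a monomial to a combination of monomials whose total degree in these two variables is smaller by one, with all other exponents unchanged. So it lowers $\operatorname{ht}_j$ by at least $\lambda_{b_j}$. Also $\operatorname{ht}_j(y+\xi_0)=\lambda_{b_j}$, because $v<b_j$. Hence
$$\operatorname{ht}_{j-1}(T_jh)\le\operatorname{ht}_j(T_jh)\le\operatorname{ht}_j(h).$$
Applying this for $j=1,\dots,k$ gives $\operatorname{ht}(f)\le\operatorname{ht}_k(g)$. The last quantity equals $\operatorname{ht}(g)$, since $g$ does not involve $\xi_0$.

*Proof of (iii).* We first expand $f$. For $S=\{j_1<\dots<j_r\}\subseteq\{1,\dots,k\}$, put $j_0=0$ and $\sigma_S=s_{j_1}\circ\dots\circ s_{j_r}$. This automorphism acts by
$$\sigma_S\,\xi_0=\xi_{j_r},\qquad \sigma_S\,\xi_{j_i}=\xi_{j_{i-1}}\quad(1\le i\le r),$$
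and fixes all other variables.

Use the second expression in (1) for each $T_j$, and let $S$ be the set of indices at which its second summand is chosen. The coefficient chosen at index $j$ is acted on by $\sigma_{S\cap\{1,\dots,j-1\}}$. This automorphism fixes $y$ and $\xi_j$, and replaces $\xi_0$ by $\xi_{j'}$, where $j'$ is the largest element of $S\cup\{0\}$ below $j$. So an index $j\notin S$ contributes the numerator $y+\xi_j$, and the index $j_i\in S$ contributes $-(y+\xi_{j_{i-1}})$. In either case the denominator is $\xi_j-\xi_{j'}$. Therefore
$$f=\sum_{S}\ \frac{\pm1}{\Delta_S}\Bigg(\prod_{\substack{0\le j\le k\\ j\ne j_r}}(y+\xi_j)\Bigg)\,\sigma_Sg, \tag{2}$$
where each $\Delta_S$ is a product of differences of distinct variables.

Fix a matching $N$ of $G$ with $w(N)>\theta$. By Observation 3, no $\Delta_S$ vanishes on $N$. After clearing denominators, it thus suffices to show that the numerator of each term of (2) vanishes on $N$.

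Fix $S$ and write $c_i=b_{j_i}$, so that $u=c_0<c_1<\dots<c_r$. If $N$ matches $v$ to a vertex other than $c_r$, then one of the factors $y+\xi_j$ vanishes on $N$ and we are done. So assume that $v$ is unmatched in $N$ or is matched to $c_r$. We show that $\sigma_Sg$ vanishes on $N$.

Let $N^\circ$ consist of the edges of $N$ that meet neither $v$ nor $c_r$, and put $N_r=N^\circ\cup\{vc_r\}$. Then $w(N_r)\ge w(N)$. Indeed, if $N_r\neq N$, then we have added $vc_r$ and removed at most one edge $ac_r$. Such an $a$ satisfies $a>v$, so $w_{vc_r}\ge w_{ac_r}$ by (M1).

For $i=r,r-1,\dots,1$, form $N_{i-1}$ from $N_i$ by exchanging the vertices $c_i$ and $c_{i-1}$ and discarding any resulting pair that is not an edge. Inductively, $N_i$ is a matching of $G$ containing $vc_i$. No exchange decreases the weight:

- If $c_{i-1}$ is unmatched in $N_i$, then $vc_i$ is replaced by $vc_{i-1}$, and (M1) applies.
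- If $c_{i-1}$ is matched to some $a$, then $a>v$ and the vertices $v,a,c_{i-1},c_i$ are distinct. The edges $vc_i$ and $ac_{i-1}$ are replaced by the pairs $vc_{i-1}$ and $ac_i$. By (M2),
$$w_{vc_{i-1}}+w_{ac_i}\ge w_{vc_i}+w_{ac_{i-1}}.$$
This remains valid when $ac_i$ is discarded, since its weight is then zero.

Thus $N_0$ contains $e$ and $w(N_0)>\theta$. By hypothesis, $g$ vanishes on the matching $N'=N_0\setminus\{e\}$ of $G'$.

The exchanges compose to the cyclic permutation $\tau$ of the vertices given by $c_0\mapsto c_1\mapsto\dots\mapsto c_r\mapsto c_0$. Hence $N'\subseteq\tau(N^\circ)$. Given $x\in L_N$, define $x'$ by $x'_{\tau(a)}=x_a$ for every vertex $a$. Since $N^\circ\subseteq N$, we have $x'\in L_{N'}$. The description of $\sigma_S$ above gives $(\sigma_Sg)(x)=g(x')=0$, as required. ■

## 4. Necessity of the Monge conditions, and limited patience

**Proof of Theorem 2 :** Theorem 1 and Observation 1 show that (i) implies (ii), and (ii) clearly implies (iii).

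Assume (iii), and take vertices $a,b,b'$ as in (M1), or $a,a',b,b'$ as in (M2). In the subgraph that they induce, let $K$ consist of $ab$ and all later edges. Then $K$ contains $ab'$, and in the case of (M2) it also contains $a'b$.

With positive probability all edges before $ab$ fail, and $Gr$ then continues as $Gr(K)$. So $Gr(K)$ maximizes the expected weight on $K$ for every $p$; otherwise we could improve $Gr$ by replacing this subtree.

Now let $p\to1$. The first probe of $Gr(K)$ is $ab$. In the case of (M1), $\mathbb E[Gr(K)]$ tends to $w_{ab}$, whereas probing only $ab'$ earns $p\,w_{ab'}$. In the case of (M2), the limit of $\mathbb E[Gr(K)]$ is at most $w_{ab}+w_{a'b'}$, whereas probing $ab'$ and $a'b$ earns $p\,(w_{ab'}+w_{a'b})$. Both conditions follow. ■

**Proof of Corollary 1 :** Simulate $Gr$ with unlimited patience. Whenever it asks for an edge at a vertex that has already taken part in $t$ probes of the simulation, toss a coin of bias $p$ instead of probing. Continue the simulation according to the coin, and output only the edges found by real probes. This algorithm respects all patience values, and the simulated run has the distribution of $Gr$.

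Put $q=1-p$. Let $X_{v,j}$ be the weight of the $j$-th edge probed at $v$ in the simulation, or zero if there is none. By (M1), the weights probed at $v$ are nonincreasing. A further probe at $v$ requires the $j$-th to fail, which has conditional probability $q$. So $\mathbb E[X_{v,j+1}]\le q\,\mathbb E[X_{v,j}]$.

An edge of the simulated matching is lost only if its probe has index greater than $t$ at one of its endpoints. The expected loss is therefore at most
$$\sum_v\sum_{j>t}p\,\mathbb E[X_{v,j}]\ \le\ q^t\sum_v\sum_{j\ge1}p\,\mathbb E[X_{v,j}]\ =\ 2q^t\,\mathbb E[Gr].$$
Every algorithm that respects the patience values is also allowed when patience is unlimited. By Theorem 1, its expected weight is at most $\mathbb E[Gr]$, and the corollary follows. ■

## 5. The price of commitment

Every order of the unweighted graphs $K_n$ and $K_{n,n}$ is a Monge order. By Theorem 1, with $q=1-p$, the optimal expected size $A_n$ on $K_n$ is given exactly by
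$$A_0=A_1=0,\qquad A_n=(1-q^{n-1})(1+A_{n-2})+q^{n-1}A_{n-1}.$$

For the asymptotics we use the following known results. Let $c>0$ be fixed, and let $H$ be $G(n,c/n)$ or $G(n,n,c/n)$. Thus $|V|$ is $n$ or $2n$, respectively.

**(A)** Consider the procedure that takes vertices in turn and matches each to a random unmatched neighbor if it has one. In the bipartite case it takes the vertices of one side. Its expected size is
$$\frac{|V|}{2}\left(1-\frac{\ln(2-e^{-c})}{c}+o(1)\right).$$
This is the analysis of Modified Greedy in [11] for $G(n,c/n)$, and [18, Theorem 3] for $G(n,n,c/n)$.

**(B)** The maximum matching satisfies
$$\mathbb E[\nu(H)]=\frac{|V|}{2}\left(2-\frac{\gamma_*+\gamma^*+\gamma_*\gamma^*}{c}+o(1)\right).$$
For $G(n,c/n)$ this is the theorem of Karp and Sipser [15]; see also [2]. By [5], the limit of $\nu(H)/|V|$ is determined by the local weak limit of the graphs. In both models that limit is the Galton–Watson tree with Poisson$(c)$ offspring, so the formula holds for $G(n,n,c/n)$ too.

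**Proof of Theorem 3 :** In the bipartite case, list one side before the other. By Theorem 1, the maximum over algorithms is attained by $Gr$. The procedure in (A) and $Gr$ have the same size distribution. In both, a vertex with $m$ remaining candidates is matched with probability $1-q^m$, and the graph on the remaining vertices is still unexposed. Dividing (A) by (B) gives the limit $\rho(c)$.

For the numerical bound, take
$$\alpha=\frac{\ln8}{7},\qquad \beta=8\alpha,\qquad c=\beta e^{\alpha}=3.198538\ldots$$
The decreasing function $h(x)=ce^{-x}$ satisfies $h(\alpha)=\beta$ and $h(\beta)=\alpha$, and it has a fixed point strictly between $\alpha$ and $\beta$. This gives three fixed points of $h\circ h$.

There are no others. The derivative of $h\circ h$ is $c^2\exp(-x-ce^{-x})$. Its logarithm is strictly concave, so it equals $1$ at most twice, and Rolle's theorem allows at most three fixed points. Hence
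$$\gamma_*=\alpha=0.297063\ldots,\qquad \gamma^*=\beta=2.376504\ldots$$
Substituting these values,
$$\rho(c)=\frac{2.52601\ldots}{3.01753\ldots}<0.8372 .$$
So for all large $n$, every algorithm on $K_{n,n}$ with $p_e=c/n$ has $\mathbb E[ALG]<0.8372\,\mathbb E[\nu(H)]$. ■

## 6. Remarks

We have identified the optimal probe-and-commit algorithm on Monge-ordered instances with ranked probabilities and unlimited patience. The following points mark the limits of this result.

- Exact optimality can fail with limited patience. On the unweighted $K_4$ with all $t_u=2$, lexicographic probing spends its probes on a triangle and earns $3p+O(p^2)$. Probing a 4-cycle earns $4p+O(p^2)$.
- Ranked probabilities are needed so that $-\ln(1-p_e)$ is the height of $\ell_e$. We conjecture that on unweighted complete graphs it is enough that $p_{ab}\le p_{ab'}$ whenever $b<b'$. This would include the inhomogeneous random graphs with $p_{uv}=s_us_v$. Our argument does not prove it.
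- Theorem 2 concerns probing orders that come from an order of the vertices. Suppose that an arbitrary order of the *edges* yields a maximum-weight matching in every residual graph when $p=1$. Is it optimal for every common probability $p$?
- Is $\min_c\rho(c)$ the best ratio to the maximum matching that can be guaranteed on all unweighted bipartite instances with unlimited patience? A positive answer would mean that the homogeneous random graph is the worst case for commitment.
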